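# A Short Proof That BDRS Can Fail for Matrix Scaling and Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma showed that the Bregman Douglas–Rachford splitting method (BDRS) can enter a six-cycle on a positive $36\times6$ matrix scaling problem, and deduced that it can fail for unregularized optimal transport. His proof rests on a computer calculation. We give a short proof that can be checked by hand. Ma's construction needs a positive solution of a linear system. We choose the data so that this system is diagonally dominant, and then its solution never has to be computed. The same formulas give integer matrices, rational marginals and exact cycles of every period $n\ge4$. For $n=6$ we obtain counterexamples of Ma's sizes, $36\times6$ and $72\times12$, with larger lower bounds on the infeasibility.

## 1 BDRS and Optimal Transport

BDRS, introduced by Ma, Xiao and Zhao [6], seeks a zero of the sum of two maximal monotone operators by running the Douglas–Rachford scheme with Bregman resolvents. We need only its entropic version for the transport problem

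$$\min_{X\in\mathbb R^{m\times n}}\ \langle C,X\rangle,\quad\text{s.t. }\ X\mathbf 1=r,\quad X^\top\mathbf 1=c,\quad X\ge0,\tag{1.1}$$

where $r$ and $c$ are positive vectors, each with sum one. We write $\mathbf 1$ for an all-one vector, $\odot$ for the componentwise product and $\otimes$ for the Kronecker product. Quotients, squares and exponentials of arrays are componentwise.

Fix $\eta>0$ and put $H=e^{-C/\eta}$. Given $Z^k>0$, BDRS rescales the columns of $Z^k$ to sums $c$, obtaining $X^k$. It then rescales the rows of $H\odot(X^k)^2/Z^k$ to sums $r$, obtaining $W^k$, and sets $Z^{k+1}=Z^k\odot W^k/X^k$. As in [5], we work with the multiplicative form, started from $X^0>0$ and $v^{-1}>0$:

$$\text{(BDRS-OT)}\qquad
\begin{aligned}
u^k&=\frac{r}{(X^k\odot H)v^{k-1}},\qquad v^k=\frac{c}{(X^k\odot H)^\top u^k},\\
X^{k+1}&=\operatorname{diag}(u^k)(X^k\odot H)\operatorname{diag}(v^k).
\end{aligned}\tag{1.2}$$

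For $k\ge1$, the matrices $Z^k=X^k\operatorname{diag}(\mathbf 1/v^{k-1})$ obey the rule just described. Chin and Schiffer [1] showed that (1.2) is also the IPOT method of [8] with one warm-started inner iteration.

## 2 BDRS for Matrix Scaling

The matrix scaling problem is to rescale the rows and columns of a positive matrix $M$ so that its marginals become $r$ and $c$. With $C=0$ and $X^0=M$, iteration (1.2) is a method for this task:

$$\text{(BDRS-MS)}\qquad u^k=\frac{r}{X^kv^{k-1}},\quad v^k=\frac{c}{(X^k)^\top u^k},\quad X^{k+1}=\operatorname{diag}(u^k)X^k\operatorname{diag}(v^k).\tag{2.1}$$

Sinkhorn's algorithm solves the problem for every positive $M$ [7]. For (BDRS-MS), Ma [4] proved convergence when all cross-ratios $M_{ij}M_{i'j'}/(M_{ij'}M_{i'j})$ are below $7+4\sqrt3$. In [5] he showed that convergence can fail:

- There are a positive integer $36\times6$ matrix, positive rational marginals and a positive $v^{-1}$ for which (BDRS-MS) enters a six-cycle after one iteration. The row residual always exceeds $0.206$ in the maximum norm.
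- There are a $72\times12$ transport problem with costs $2$ and $3$ and a positive initialization for which, for every $\eta>0$, (BDRS-OT) has exactly six subsequential limits. The row residual always exceeds $0.103$.

Ma reduces the existence of a cycle to the positivity of the solution of a $6\times6$ linear system. His system has determinant below $10^{-10}$. Both the positivity and the residual bound are certified by machine in exact arithmetic.

Lemley [3] later found attracting cycles for matrices of shapes $4\times3$ and $3\times4$, again with computer-assisted proofs. He also proved convergence for two rows, for two columns, and for cross-ratios at most $43$.

In this paper we prove both statements above, with new data and without machine computation. We keep Ma's rotation scheme and his lifting to optimal transport, and we prove both in full (Theorems 3.1 and 5.1). The new step is the choice of data in Section 4, which makes the linear system diagonally dominant. The estimates that show this also give the residual bound.

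## 3 The Strategy of the Construction

### 3.1 From a linear system to a cycle

Subscripts of vectors in $\mathbb R^n$ are read modulo $n$. Let $R$ be the rotation $(Rx)_j=x_{j-1}$, and let $c=\mathbf 1/n$. Choose a positive vector $q\in\mathbb R^n$ whose $n$ rotations are distinct, and positive *seeds* $s^{(1)},\dots,s^{(N)}\in\mathbb R^n$. Define $z\in\mathbb R^n$ and $B\in\mathbb R^{n\times N}$ by

$$z_j=\frac{q_{j+1}^2}{q_{j+2}},\qquad B_{j\ell}=\sum_{i=0}^{n-1}\frac{s^{(\ell)}_{j-i}\,q_j}{\sum_{h=1}^n s^{(\ell)}_{h-i}\,z_h}.\tag{3.1}$$

Suppose that $Bw=c$ has a solution $w>0$. Let $K$ be the matrix whose rows are the vectors $R^is^{(\ell)}$, for $0\le i<n$ and $1\le\ell\le N$. Give the row $R^is^{(\ell)}$ the weight $w_\ell$. We may merge equal rows, adding their weights, or repeat a row, sharing its weight equally among the copies. Let $\omega$ be the resulting vector of row weights, and put

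$$\alpha=\mathbf 1^\top\omega=n\sum_\ell w_\ell,\qquad r=\frac{\omega}{\alpha},\qquad Y_k=\operatorname{diag}\Big(\frac{\omega}{KR^kz}\Big)K\operatorname{diag}(R^kq).\tag{3.2}$$

The next result is a form of [5, Theorem 3.2].

**Theorem 3.1.** *Let $\tau>0$, and start (BDRS-MS) from*

$$X^0=M=\tau K\operatorname{diag}(R^{-1}q),\qquad v^{-1}=\frac{R^{-1}q}{R^{-2}q}.$$

*Then $X^{k+1}=Y_k$ and $v^k=\alpha^{k+1}R^kq/R^{k-1}q$ for all $k\ge0$. Also, $Y_k=Y_{k'}$ if and only if $k\equiv k'\pmod n$.*

*Proof.* Merging or repeating rows does not change the column sums of $Y_k$. Shifting the indices $i$ and $h$ by $k$ shows that its $j$-th column sum is

$$\sum_\ell w_\ell\sum_i\frac{s^{(\ell)}_{j-i}\,q_{j-k}}{\sum_h s^{(\ell)}_{h-i}\,z_{h-k}}=(Bw)_{j-k}=\frac1n.$$

Assume, as is true for $k=0$, that $X^k=\operatorname{diag}(p)K\operatorname{diag}(R^{k-1}q)$ for some $p>0$, and that $v^{k-1}=\alpha^kR^{k-1}q/R^{k-2}q$. Then $X^kv^{k-1}=\alpha^k\,p\odot KR^kz$, so

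$$\operatorname{diag}(u^k)X^k=\alpha^{-(k+1)}\,Y_k\operatorname{diag}\Big(\frac{R^{k-1}q}{R^kq}\Big).$$

The vector $v^k$ rescales the columns of this matrix to sums $c$, and $Y_k$ already has these column sums. Hence $v^k=\alpha^{k+1}R^kq/R^{k-1}q$ and $X^{k+1}=Y_k$. In particular, the assumption holds for $k+1$.

Clearly $Y_{k+n}=Y_k$. If $Y_k=Y_{k'}$, then comparing one row shows that $R^kq$ and $R^{k'}q$ are proportional. They have the same sum, so they are equal, and $k\equiv k'\pmod n$. $\square$

This scaling problem is feasible. The matrix $\operatorname{diag}(r/(K\mathbf 1))K$ is a scaling of $M$ with row sums $r$ and column sums $\sum_\ell w_\ell/\alpha=1/n$.

### 3.2 Positive weights from diagonal dominance

It remains to find data for which $w>0$. We use $N=n$ seeds and arrange that seed $\ell$ contributes mainly to equation $\ell$ of $Bw=c$. The following standard fact then applies (compare [2]).

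**Lemma 3.2.** *Let $B$ be a positive $n\times n$ matrix with $B_{j\ell}\le B_{\ell\ell}/(2n)$ whenever $j\ne\ell$. Then $Bw=c$ has a unique solution, and*

$$\tfrac12\le nB_{\ell\ell}w_\ell\le1,\qquad \ell=1,\dots,n.\tag{3.3}$$

*Proof.* In the variables $x_\ell=nB_{\ell\ell}w_\ell$, the system reads $x=\mathbf 1-Ex$, where $E_{j\ell}=B_{j\ell}/B_{\ell\ell}$ for $j\ne\ell$ and $E_{\ell\ell}=0$. The matrix $E$ is nonnegative with row sums at most $1/2$. So $x\mapsto\mathbf 1-Ex$ is a contraction of $\mathbb R^n$ in the maximum norm, and it maps $[\frac12,1]^n$ into itself. Its unique fixed point lies in this cube. $\square$

## 4 Explicit Counterexamples for (BDRS-MS)

### 4.1 The data

Fix $n\ge4$, put $t=2n^3$, and take

$$q_1=t^{2n^2-1},\qquad q_j=t^{2j^2}\quad(2\le j\le n).\tag{4.1}$$

Thus $q_2<\dots<q_{n-1}<q_1<q_n=tq_1$. By (3.1),

$$z_j=t^{2j^2-4}\quad(1\le j\le n-2),\qquad z_{n-1}=tq_n,\qquad z_n=\frac{q_1^2}{q_2}=t^{4n^2-10}.\tag{4.2}$$

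With $\delta_{j\ell}$ the Kronecker delta and $j\bmod n\in\{0,\dots,n-1\}$, the seeds are

$$s^{(\ell)}_j=\frac{t^{\delta_{j\ell}}}{\max(q_j,\,t^4z_j)}\quad(\ell\le n-2),\qquad s^{(n-1)}_j=t^{7(j\bmod n)},\qquad s^{(n)}_j=1.\tag{4.3}$$

For example, when $n=6$, the exponents of $t$ in $q$ and $z$ are

$$(71,\,8,\,18,\,32,\,50,\,72)\qquad\text{and}\qquad(-2,\,4,\,14,\,28,\,73,\,134).$$

The reason for this choice is that linear extrapolation undershoots a parabola. So $z$ is much smaller than $q$, except in the last two positions, where it is much larger. Each of the first $n-2$ seeds is tiny in those two positions, which makes its term $i=0$ in (3.1) large. Every other rotation of the seed meets $z_{n-1}$ or $z_n$ and contributes little. For the last two seeds, $z_n$ controls every denominator.

**Lemma 4.1.** *For the data (4.1)–(4.3),*

$$B_{j\ell}\le\frac{n^2}{t}B_{\ell\ell}=\frac{B_{\ell\ell}}{2n}\quad(j\ne\ell),\qquad\qquad B_{\ell\ell}\ge tB_{nn}\quad(\ell<n).\tag{4.4}$$

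*Proof.* Write $s=s^{(\ell)}$. We prove the first inequality in two cases.

*Case 1: $\ell\le n-2$.* By (4.3), $s_j\le t/q_j$ and $s_jz_j\le t^{-3}$ for all $j$. For $j\le n-2$ we have $t^4z_j\le q_j$, so $s_j=t^{\delta_{j\ell}}/q_j$. Put $D=\sum_hs_hz_h\le nt^{-3}$, and consider the terms of $B_{j\ell}$ in (3.1).

- The term $i=0$ equals $t/D$ if $j=\ell$, and is at most $1/D$ otherwise.
- For $i=1$, keep only $h=n-1$ in the denominator. The largest of the ratios $q_j/q_{j-1}$ is $q_n/q_{n-1}$, so the term is at most
$$\frac{s_{j-1}q_j}{s_{n-2}z_{n-1}}\le\frac{t\,q_j/q_{j-1}}{t\,q_n/q_{n-2}}\le1.$$
- For $2\le i\le n-1$, keep only $h=n$. Since $s_{n-i}\ge1/q_1$, the term is at most
$$\frac{s_{j-i}q_j}{s_{n-i}z_n}\le\frac{t\,q_n/q_2}{q_1/q_2}=t^2.$$

Each term with $i\ne0$ is thus at most $t^2\le n/D$. Hence $B_{j\ell}\le n^2/D$ for $j\ne\ell$, while $B_{\ell\ell}\ge t/D$.

*Case 2: $\ell\in\{n-1,n\}$.* The function $j\mapsto j\bmod n$ is subadditive, so $s_{j-i}\le s_js_{n-i}$. Keeping only $h=n$ in the denominators therefore bounds every term of $B_{j\ell}$ by $s_jq_j/z_n$.

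Next, $s_hz_h\le z_n$ for all $h$. This is an equality for $h=n$, and for $h<n$,

$$s_hz_h\le t^{7(n-1)}z_{n-1}=t^{-(n-4)(2n+1)}z_n\le z_n.$$

So the term $i=0$ has denominator at most $nz_n$, and

$$\frac{s_jq_j}{nz_n}\le B_{j\ell}\le\frac{n\,s_jq_j}{z_n}.\tag{4.5}$$

It now suffices to show that $s_\ell q_\ell\ge t\,s_jq_j$ for $j\ne\ell$. For $\ell=n$ this is clear from (4.1). For $\ell=n-1$, the exponent of $t$ in $s_jq_j$ is

$$2n^2+6\quad(j=1),\qquad 2j^2+7j\quad(2\le j\le n-1),\qquad 2n^2\quad(j=n).$$

These integers have their unique maximum at $j=n-1$, where the value is $2n^2+3n-5\ge2n^2+7$. This proves the first inequality in (4.4).

For the second, (4.5) gives $B_{n-1,n-1}/B_{nn}\ge t^7/n^2\ge t$. It also gives $B_{nn}\le n$, because $q_n\le z_n$. For $\ell\le n-2$, Case 1 then yields $B_{\ell\ell}\ge t/D\ge t^4/n\ge tB_{nn}$. $\square$

### 4.2 The iterates cycle and stay infeasible

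**Theorem 4.2 (Failure of (BDRS-MS)).** *Let $n\ge4$ and $m\ge n^2-n+1$. There are a positive integer $m\times n$ matrix $M$, positive rational marginals $r,c$ of mass one, and a positive rational $v^{-1}$ with the following properties. The iterates $X^1,\dots,X^n$ of (BDRS-MS) are pairwise distinct, $X^{k+n}=X^k$ for all $k\ge1$, and*

$$\|X^k\mathbf 1-r\|_\infty>\tfrac12\qquad\text{for all }k\ge0.\tag{4.6}$$

*In particular, this holds for $m=36$ and $n=6$.*

*Proof.* Use the data of Section 4.1. By Lemmas 4.1 and 3.2, $Bw=c$ has a unique solution $w$, and $w>0$. It is rational because $B$ is.

Form $K$ as in Section 3.1, merging the $n$ rotations of $s^{(n)}=\mathbf 1$ into a single last row of weight $nw_n$. This leaves $n^2-n+1$ rows. Repeat the first row until there are $m$. Every entry of $K$ is an integer power of $t$ and is at least $t^{-4n^2}$, so $\tau=t^{4n^2}$ makes $M$ an integer matrix. Theorem 3.1 now gives the cycle.

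To prove (4.6), we look at the last row. By (4.4) and (3.3), its sum in every $Y_k$ is

$$nw_n\frac{\mathbf 1^\top q}{\mathbf 1^\top z}=w_n\sum_jB_{jn}\le\frac32\,w_nB_{nn}\le\frac{3}{2n}\le\frac38.$$

The same two estimates give $w_\ell/w_n\le2B_{nn}/B_{\ell\ell}\le2/t$ for $\ell<n$. So the prescribed sum of this row is

$$r_m=\frac{w_n}{\sum_\ell w_\ell}\ge1-\frac{2n}{t}\ge\frac{15}{16}.$$

This proves (4.6) for $k\ge1$. For $k=0$, the row sums of $M$ are at least $n\ge4$, while $r_i\le1$. $\square$

## 5 Lifting the Counterexamples to (BDRS-OT)

We use the lifting of [5, Section 5], written with Kronecker products. Let $M,r,c,v^{-1}$ be the data of Theorem 4.2, and let $X^k,u^k,v^k$ be the corresponding iterates of (BDRS-MS). Let $J$ be the $m\times n$ all-one matrix, and define

$$\hat C=\begin{pmatrix}2&3\\3&2\end{pmatrix}\otimes J,\qquad \hat r=\tfrac12\mathbf 1_2\otimes r,\qquad \hat c=\tfrac12\mathbf 1_2\otimes c,\tag{5.1}$$

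$$\hat X^0=\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes M,\qquad \hat v^{-1}=\mathbf 1_2\otimes v^{-1}.\tag{5.2}$$

The plan $\hat r\hat c^\top$ is feasible. The cost is not a sum of row and column potentials, since $2+2\ne3+3$. For $m=36$ and $n=6$ the problem has size $72\times12$.

**Theorem 5.1 (Failure of (BDRS-OT)).** *Let $\eta>0$ be arbitrary, and put $\rho=e^{-1/\eta}$. The iterates of (BDRS-OT) for (5.1)–(5.2) satisfy, for all $k\ge0$,*

$$\hat X^k=P_k\otimes X^k,\qquad \hat v^{k-1}=\mathbf 1_2\otimes v^{k-1},\qquad\text{where }\ P_k=\frac1{2(1+\rho^k)}\begin{pmatrix}1&\rho^k\\ \rho^k&1\end{pmatrix}.\tag{5.3}$$

*The sequence $\{\hat X^k\}$ has exactly $n$ subsequential limits, namely $\frac12I_2\otimes Y_k$ for $0\le k<n$. Every iterate and every subsequential limit $Z$ satisfies $\|Z\mathbf 1-\hat r\|_\infty>1/4$.*

*Proof.* For $k=0$, (5.3) is (5.2). Suppose that it holds for some $k$. Then

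$$\hat X^k\odot e^{-\hat C/\eta}=\mu\,P_{k+1}\otimes X^k$$

for a scalar $\mu>0$. All row and column sums of $P_{k+1}$ equal $1/2$. The three updates in (1.2) therefore give, in turn,

$$\hat u^k=\mu^{-1}\mathbf 1_2\otimes u^k,\qquad \hat v^k=\mathbf 1_2\otimes v^k,\qquad \hat X^{k+1}=P_{k+1}\otimes X^{k+1}.$$

This proves (5.3).

We have $P_k\to\frac12I_2$, and $X^1,X^2,\dots$ runs periodically through the distinct matrices $Y_0,\dots,Y_{n-1}$. So the subsequential limits are as stated. Finally, if $P$ is $P_k$ or $\frac12I_2$, then

$$(P\otimes X^k)\mathbf 1-\hat r=\tfrac12\mathbf 1_2\otimes(X^k\mathbf 1-r),$$

and the residual bound follows from (4.6). $\square$

## 6 Conclusions

The failure of BDRS for matrix scaling and optimal transport follows from one elementary estimate, Lemma 4.1. It replaces both machine certificates of [5] and applies to every period $n\ge4$. With $m=36$ and $n=6$, Theorems 4.2 and 5.1 give Ma's two statements, with residual bounds $1/2$ and $1/4$ in place of $0.206$ and $0.103$. Our matrices have much larger cross-ratios than Ma's. We make no claim about the stability of the cycles or about minimal shapes, for which we refer to [3].

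## References

[1] S. J. K. Chin and M. Schiffer. Annealed Sinkhorn with momentum: Certified unregularized optimal transport in linear memory. *arXiv:2609.33814*, 2026.

[2] M. Kaykobad. Positive solutions of positive linear systems. *Linear Algebra and Its Applications*, 64:133–140, 1985.

[3] H. Lemley. When does BDRS converge? Counterexamples and convergence theorems for matrix scaling and optimal transport. *arXiv:2612.15340*, 2026.

[4] S. Ma. Convergence of BDRS as a matrix scaling algorithm. *Optimization Online*, 2026.

[5] S. Ma. BDRS can fail for matrix scaling and optimal transport. Preprint, September 28, 2026.

[6] S. Ma, L. Xiao, and R. Zhao. Bregman Douglas-Rachford splitting method. *arXiv:2509.08739*, 2025.

[7] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *The American Mathematical Monthly*, 74(4):402–405, 1967.

[8] Y. Xie, X. Wang, R. Wang, and H. Zha. A fast proximal point method for computing exact Wasserstein distance. *arXiv:1802.04307*, 2018.
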